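# A Short Error Analysis for Gradient Estimation in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Mukherjee and Wu (2006) for the kernel algorithm that learns a classification function together with its gradient. The proof expands the empirical loss around the true classification function. Its only probabilistic step is a tail bound for one random vector in a Hilbert space. It covers every loss and every choice of parameters allowed in the original theorem. It also gives a faster learning rate, whose exponent does not depend on the loss.

**Keywords:** learning gradients, classification, Tikhonov regularization, reproducing kernel Hilbert space, generalization bounds

## 1. Introduction

When data have many coordinates, one often wants to know which of them influence the class label and which act together. The gradient of the classification function carries both kinds of information. Mukherjee and Zhou (2006) proposed a kernel method for learning gradients in regression. Mukherjee and Wu (2006) developed the method for classification and proved that it converges. Their main result is a general error bound (their Theorem 10), from which they derive a rate for the logistic loss (their Theorem 9).

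Later work treats multi-task kernels (Ying and Campbell, 2008), manifolds (Mukherjee et al., 2010), sparse penalties (Ye and Xie, 2012), and capacity-dependent bounds based on Rademacher chaos (Lv, 2015). Kang and Shin (2021) obtain a bound of the same form as Theorem 10 for a classifier with a group lasso penalty. We are not aware of a simplified proof of Theorem 10 itself, and the purpose of this paper is to give one.

### 1.1 Review of the Algorithm

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a probability distribution on $Z=X\times\{-1,1\}$ with marginal $\rho_X$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$. For a convex loss $\phi:\mathbb R\to[0,\infty)$, the classification function $f_\phi$ minimizes
$$\mathcal R(f)=\int_Z\phi(yf(x))\,d\rho(x,y)$$
over $L^2_{\rho_X}$. The object to be estimated is $F_*=(f_\phi,\nabla f_\phi)$.

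Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$, so that $f(x)=\langle f,K_x\rangle_K$ with $K_x=K(\cdot,x)$. For $F=(g,\vec f)\in\mathcal H_K^{n+1}$ write
$$\|F\|_K^2=\|g\|_K^2+\|\vec f\|_K^2,\qquad \|F\|_\rho^2=\|g\|_{L^2_{\rho_X}}^2+\|\vec f\|_{L^2_{\rho_X}}^2 .$$
Given $s,\lambda>0$, put $w(v)=s^{-n-2}e^{-|v|^2/2s^2}$ and
$$\mathcal E_{\mathbf z}(F)=\frac1{m^2}\sum_{i,j=1}^m w(x_i-x_j)\,\phi\Big(y_i\big(g(x_j)+\vec f(x_i)\cdot(x_i-x_j)\big)\Big).$$
The estimator of Mukherjee and Wu is
$$F_{\mathbf z}=(g_{\mathbf z},\vec f_{\mathbf z})=\operatorname*{arg\,min}_{F\in\mathcal H_K^{n+1}}\Big\{\mathcal E_{\mathbf z}(F)+\frac\lambda2\|F\|_K^2\Big\}.\tag{1}$$

### 1.2 Expanding the Empirical Loss

The original proof first passes from the empirical risk to the expected risk, and then uses the curvature of $\phi$. This requires uniform convergence over a nonlinear class of loss functions.

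We reverse the two steps. Expanding each term of $\mathcal E_{\mathbf z}$ around $f_\phi(x_i)$ leaves a linear term and a remainder that can be compared pointwise with a square. Only a linear form and a quadratic form then have to be compared with their expectations, and the norm of one random vector controls both. The resulting inequality bounds the norm of the estimator and its error at the same time.

The ingredients have earlier sources. Mendelson (2018) develops the splitting of a general excess loss into linear and quadratic parts. Kalogridis (2026) linearizes the loss for kernel M-estimators and treats the remainder by contraction. Concentration of random vectors and operators is a standard tool for the square loss (Smale and Zhou, 2007), and Mukherjee and Zhou (2006) used it for gradients in regression. Rescaling by convexity is a familiar device in M-estimation (van de Geer, 2002). Here it gives a pointwise version of Lemma 18(iii) of Mukherjee and Wu. Our Lemma 5 condenses their geometric argument, including their idea of discarding points of low density or near the boundary. Apart from textbook analysis, the only result we use without proof is McDiarmid's inequality.

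### 1.3 Overview

Section 2 states the convergence theorems and derives them from one proposition. Section 3 compares the two analyses. The proposition is proved in Appendix A.

## 2. Error Analysis

We work throughout under the assumptions of Theorem 10 of Mukherjee and Wu (2006).

**(A1)** The loss $\phi$ is twice differentiable, and for every $T>0$
$$q_1(T)=\inf_{|t|\le T}\phi''(t)>0,\qquad q_2(T)=\sup_{|t|\le T}\phi''(t)<\infty .$$

**(A2)** The marginal $\rho_X$ has a density $p$. There are $c_\rho>0$ and $0<\theta\le1$ such that, for all $x,u\in X$ and $t>0$,
$$p(x)\le c_\rho,\qquad |p(x)-p(u)|\le c_\rho|x-u|^\theta,\qquad \rho_X\{x:d(x,\partial X)<t\}\le c_\rho t .$$

**(A3)** $K\in C^2$ and $F_*\in\mathcal H_K^{n+1}$.

The original proof applies (A3) along segments joining points of $X$ (see its Lemmas 19 and 20), and we read the assumption in the same way. Thus, if $X$ is not convex, (A3) is understood to hold on a compact set containing these segments.

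We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $X,\rho,\phi,K,c_\rho,\theta$. In particular, $C$ never depends on $m,s,\lambda$, the confidence level or the sample.

We begin with the learning rate.

**Theorem 1.** *Let $m^{-\frac1{2(n+2+2\theta)}}\le s\le1$ and $\lambda=s^{2\theta}$. For every $0<\eta<1$, with probability at least $1-\eta$,*
$$\|F_{\mathbf z}-F_*\|_\rho\lesssim\Big(\log\frac4\eta\Big)^{3/4}s^{\theta/2}.$$

The logistic loss satisfies (A1). For this loss, the choice $s=m^{-\frac1{3(n+2+2\theta)}}$ gives Theorem 9 of Mukherjee and Wu, with its rate $m^{-\frac\theta{6(n+2+2\theta)}}$. The smallest permitted $s$ gives the faster rate $m^{-\frac\theta{4(n+2+2\theta)}}$ for every loss satisfying (A1).

The general theorem needs more notation. Let $\kappa=\sup_{x\in X}\sqrt{K(x,x)}$, let $D$ be the diameter of $X$, and put $A=\kappa(1+D)$. We assume $\kappa>0$, since otherwise the error is zero. Define
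$$L_t=\max\{|\phi'(At)|,|\phi'(-At)|\},\qquad M_t=\max\{\phi(At),\phi(-At)\},\qquad R=\sqrt{\frac{2\phi(0)}{\lambda s^{n+2}}}.$$
Fix any $\tilde c\ge1$ and $c_0\ge A$, and put $B_t=\min\{1/q_1(c_0t),\,t\}$.

**Theorem 2 (Mukherjee and Wu, 2006, Theorem 10).** *For $0<\delta<1/2$ and $0<s,\lambda\le1$, with probability at least $1-\delta$,*
$$\|F_{\mathbf z}-F_*\|_\rho^2\lesssim r^2s^\theta+B_r\left(\frac{L_rr+M_r\log\frac2\delta}{\sqrt m\,s^{n+2}}+s^2+\lambda\right)s^{-\theta},\tag{2}$$
*where*
$$r=\tilde c\left\{1+\frac{s^2}\lambda+\left(\frac{L_R}{\sqrt\lambda\,s^{n+2}}+M_R\log\frac2\delta\right)\frac1{\sqrt m\,\lambda s^{n+2}}\right\}^{1/2}.\tag{3}$$

**Remark 3.** The original statement bounds the larger of the two squared errors, with probability $1-2\delta$, for some $\tilde c$ and $c_0$. It is therefore contained in Theorem 2. Our proof also shows that the terms involving $L_r$ and $L_R$ can be deleted.

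Both theorems follow from the next estimate, which is proved in Appendix A.

**Proposition 4.** *Let $0<\delta<1/2$ and $0<s,\lambda\le1$, and put*
$$\varepsilon=\frac{\sqrt{\log(2/\delta)}}{\sqrt m\,s^{n+2}},\qquad N=\big(1+\|F_{\mathbf z}\|_K^2\big)^{1/2}.$$
*With probability at least $1-\delta$, both of the following hold:*
$$\lambda N^2\lesssim\lambda+s^2+\varepsilon N,\tag{4}$$
$$\|F_{\mathbf z}-F_*\|_\rho^2\lesssim N^2s^\theta+(\varepsilon N^2+\lambda)s^{-\theta}.\tag{5}$$

**Proof of Theorem 1.** Take $\delta=\eta/2$ and put $\ell=\log(4/\eta)>1$. The choice of parameters gives $s^2\le\lambda$ and $\varepsilon\le\sqrt\ell\,\lambda$. Since $N\ge1$, (4) yields $N\lesssim\sqrt\ell$. The right side of (5) is then $\lesssim\ell^{3/2}s^\theta$. ■

**Proof of Theorem 2.** The function $\psi(t)=\frac12(\phi(At)+\phi(-At))-\phi(0)$ is convex and vanishes at $0$, so $\psi(t)\ge t\psi(1)$ for $t\ge1$. Taylor's theorem gives $\psi(t)\ge\frac12A^2q_1(At)t^2$, and in particular $\psi(1)>0$. As $M_t\ge\psi(t)$,
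$$M_t\gtrsim\max\{t,\ q_1(c_0t)t^2\}=t^2/B_t\qquad(t\ge1).\tag{6}$$

Comparison with $F=0$ in (1) gives $\|F_{\mathbf z}\|_K\le R$. If $R\le1$, then $N^2\le2\le2r^2$. If $R>1$, then $N\le\sqrt2R\lesssim M_R$ by (6), and (4) gives
$$N^2\lesssim1+\frac{s^2}{\lambda}+\frac{\varepsilon M_R}{\lambda}\le r^2,$$
because $\log(2/\delta)>1$. In both cases (5) becomes
$$\|F_{\mathbf z}-F_*\|_\rho^2\lesssim r^2s^\theta+(\varepsilon r^2+\lambda)s^{-\theta}.$$
Finally, $r^2\lesssim B_rM_r$ by (6), and $B_r\ge\min\{1/\phi''(0),1\}$. Hence $\varepsilon r^2+\lambda\lesssim B_r(\varepsilon M_r+\lambda)$, which proves (2). ■

## 3. Discussion

We close with three comments.

1. **What the proof avoids.** The original appendix has fourteen intermediate lemmas, propositions and theorems. The present argument has two lemmas and one proposition. It needs no Rademacher complexities, symmetrization or contraction, and it introduces no regularized population minimizer. The original applies its sample error bound twice, first to improve the bound on $\|F_{\mathbf z}\|_K$ and then to bound the error. Here both conclusions are read from the single inequality (11).

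2. **Dependence on the loss.** The proof of Proposition 4 evaluates $\phi'$ and $\phi''$ only on a fixed bounded interval. Outside that interval it uses only convexity. This is why Theorem 1 gives the same exponent for the logistic, square and exponential losses. The quantities $L_r$, $M_r$ and $B_r$ enter only to recover the original form of the bound.

3. **Scope.** The exponent $\theta/(4(n+2+2\theta))$ agrees with the one obtained by Ye and Xie (2012) for sparse gradient learning in regression. We do not claim that it is optimal. As in the original theorem, (A1) excludes the hinge loss.

## Appendix A. Proof of Proposition 4

For $F=(g,\vec f)\in\mathcal H_K^{n+1}$ put $N_F=(1+\|F\|_K^2)^{1/2}$. Define the residual and the noise by
$$e_F(x,u)=g(u)+\vec f(x)\cdot(x-u)-f_\phi(x),\qquad \xi(x,y)=y\,\phi'(yf_\phi(x)),$$
and write $e_*=e_{F_*}$. For a function $h(x,y,u)$ define the weighted means
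$$Ph=\int_Z\int_Xw(x-u)\,h(x,y,u)\,d\rho_X(u)\,d\rho(x,y),\qquad P_{\mathbf z}h=\frac1{m^2}\sum_{i,j=1}^mw(x_i-x_j)\,h(x_i,y_i,x_j).$$
Section A.1 bounds the error by $Pe_F^2$, Section A.2 compares $P_{\mathbf z}$ with $P$, and Section A.3 uses the minimality of $F_{\mathbf z}$.

### A.1 Bounding the Error by the Residual

**Lemma 5.** *We have $Pe_*^2\lesssim s^2$, and for every $F\in\mathcal H_K^{n+1}$*
$$\|F-F_*\|_\rho^2\lesssim N_F^2s^\theta+s^{-\theta}Pe_F^2 .$$

**Proof.** Let $x,u\in X$ and $v=x-u$. Since $K\in C^2$,
$$\|K_x-K_u\|_K^2=\int_0^1\!\!\int_0^1\partial_\alpha\partial_\beta\big[K(u+\alpha v,u+\beta v)\big]\,d\alpha\,d\beta\lesssim|v|^2 .$$
The same computation applies to any part of the segment from $u$ to $x$. Using the reproducing property, and integrating $\nabla f_\phi\in\mathcal H_K^n$ along this segment, we get
$$|\vec f(x)-\vec f(u)|\lesssim\|\vec f\|_K|v|,\qquad |f_\phi(x)-f_\phi(u)-\nabla f_\phi(u)\cdot v|\lesssim|v|^2.\tag{7}$$
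Write $F-F_*=(a,\vec b)$. By (7),
$$\big|e_F(x,u)-a(u)-\vec b(u)\cdot v\big|\lesssim N_F|v|^2.\tag{8}$$
For $F=F_*$, this and $p\le c_\rho$ give $Pe_*^2\lesssim\int_{\mathbb R^n}w(v)|v|^4dv\lesssim s^2$.

For the second claim let
$$X_s=\{u\in X:\ d(u,\partial X)\ge s,\ p(u)\ge2c_\rho s^\theta\}.$$
By (A2), $\rho_X(X\setminus X_s)\le c_\rho s+2c_\rho s^\theta\operatorname{vol}(X)\lesssim s^\theta$. Also $a^2+|\vec b|^2\le\kappa^2\|F-F_*\|_K^2\lesssim N_F^2$ on $X$. So the contribution of $X\setminus X_s$ to $\|F-F_*\|_\rho^2$ is $\lesssim N_F^2s^\theta$.

Now let $u\in X_s$. The ball $|x-u|<s$ lies in $X$. On it $p(x)\ge c_\rho s^\theta$, and hence $w(x-u)p(x)\gtrsim s^{\theta-n-2}$. By symmetry, the average of $(a(u)+\vec b(u)\cdot v)^2$ over $|v|<s$ equals $a(u)^2+s^2|\vec b(u)|^2/(n+2)$. Using $s\le1$ and then (8), we obtain
$$\begin{aligned}
a(u)^2+|\vec b(u)|^2&\lesssim s^{-n-2}\int_{|v|<s}\big(a(u)+\vec b(u)\cdot v\big)^2dv\\
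&\lesssim s^{-n-2}\int_{|x-u|<s}e_F(x,u)^2\,dx+N_F^2s^2\\
&\lesssim s^{-\theta}\int_Xw(x-u)\,e_F(x,u)^2\,d\rho_X(x)+N_F^2s^\theta .
\end{aligned}$$
Integrating over $u\in X_s$ with respect to $\rho_X$ finishes the proof. ■

### A.2 Bounding the Sampling Error

We use the following form of the inequality of McDiarmid (1989). Suppose a measurable real function $\Phi$ of $m$ independent random variables changes by at most $c$ when any one variable is changed. Then $\Phi\le\mathbb E\Phi+c\sqrt{(m/2)\log(1/\delta)}$ with probability at least $1-\delta$.

The residual is an inner product in the separable Hilbert space $\mathcal G=\mathcal H_K^{n+1}\oplus\mathbb R$:
$$e_F(x,u)=\langle(F,1),V(x,u)\rangle,\qquad V(x,u)=\big(K_u,\ (x-u)K_x,\ -f_\phi(x)\big).\tag{9}$$
Here $\|(F,1)\|=N_F$ and $\|V\|\lesssim1$. In particular $|e_F|\lesssim N_F$.

**Lemma 6.** *With probability at least $1-\delta$, simultaneously for all $F\in\mathcal H_K^{n+1}$,*
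$$|P_{\mathbf z}(\xi e_F)|\lesssim\varepsilon N_F,\qquad |P_{\mathbf z}e_F^2-Pe_F^2|\lesssim\varepsilon N_F^2 .$$

**Proof.** The function $h(x)=\int_Xw(x-u)e_F(x,u)\,d\rho_X(u)$ is bounded, and $f_\phi$ is a bounded minimizer of $\mathcal R$. Therefore
$$P(\xi e_F)=\int_Z\xi h\,d\rho=\frac d{dt}\Big|_{t=0}\mathcal R(f_\phi+th)=0 .$$

Let $W=(\xi V,\ V\otimes V)$. This is a continuous function with values in the Hilbert space $\mathcal G\oplus(\mathcal G\otimes\mathcal G)$, and $\|W\|\lesssim1$. Put $S=P_{\mathbf z}W-PW$. By (9), $\xi e_F=\langle(F,1),\xi V\rangle$ and $e_F^2=\langle(F,1)\otimes(F,1),V\otimes V\rangle$. By the Cauchy–Schwarz inequality, the two quantities in the lemma are at most $\|S\|N_F$ and $\|S\|N_F^2$. It remains to show that $\|S\|\lesssim\varepsilon$.

Write $S=m^{-2}\sum_{i,j}\zeta_{ij}$, where $\zeta_{ij}=w(x_i-x_j)W(x_i,y_i,x_j)-PW$. Then $\|\zeta_{ij}\|\le\sigma:=2s^{-n-2}\sup\|W\|$. If $i,j,k,l$ are distinct, then $\zeta_{ij}$ and $\zeta_{kl}$ are independent and centered, so $\mathbb E\langle\zeta_{ij},\zeta_{kl}\rangle=0$. There are at most $6m^3$ other quadruples, and hence $\mathbb E\|S\|^2\le6\sigma^2/m$.

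Changing one sample point affects fewer than $2m$ of the $\zeta_{ij}$, so it changes $\|S\|$ by at most $4\sigma/m$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|S\|\le\frac\sigma{\sqrt m}\Big(\sqrt6+\sqrt{8\log(1/\delta)}\Big)\lesssim\varepsilon .\qquad\blacksquare$$

### A.3 Proof of Proposition 4

For $(x,y)\in Z$ consider the Taylor remainder
$$\Delta(t)=\phi\big(y(f_\phi(x)+t)\big)-\phi\big(yf_\phi(x)\big)-\xi(x,y)\,t .$$
It is convex in $t$ and vanishes at $0$. By (A1) and the boundedness of $f_\phi$, we have $t^2\lesssim\Delta(t)\lesssim t^2$ on any fixed bounded interval, uniformly in $(x,y)$. By (9), both $e_*$ and $e_F/N_F$ take values in one such interval, independent of $F$. Since $N_F\ge1$, it follows that
$$\Delta(e_*)\lesssim e_*^2,\qquad \Delta(e_F)\ge N_F\,\Delta(e_F/N_F)\gtrsim e_F^2/N_F .\tag{10}$$

By the definition of $\Delta$,
$$\mathcal E_{\mathbf z}(F)=P_{\mathbf z}\big[\phi(yf_\phi(x))\big]+P_{\mathbf z}(\xi e_F)+P_{\mathbf z}\Delta(e_F),$$
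and the first term does not depend on $F$. Write $e=e_{F_{\mathbf z}}$. Comparing $F_{\mathbf z}$ with $F_*$ in (1) gives
$$P_{\mathbf z}\Delta(e)+\frac\lambda2N^2\le P_{\mathbf z}\Delta(e_*)+P_{\mathbf z}(\xi e_*)-P_{\mathbf z}(\xi e)+\frac\lambda2N_{F_*}^2 .$$

We now work on the event of Lemma 6. As $N_{F_*}$ is a constant, the two terms containing $\xi$ are $\lesssim\varepsilon N$ in absolute value. By (10) and Lemmas 5 and 6, $P_{\mathbf z}\Delta(e_*)\lesssim P_{\mathbf z}e_*^2\lesssim s^2+\varepsilon$. Applying (10) on the left side as well, we find a constant $C$ such that
$$\frac{P_{\mathbf z}e^2}{N}+\lambda N^2\le C\,(\lambda+s^2+\varepsilon N).\tag{11}$$

Dropping the first term of (11) gives (4). Multiplying (11) by $N$ and using $CN-N^3\le C^{3/2}$ gives
$$P_{\mathbf z}e^2\lesssim\lambda+s^2N+\varepsilon N^2 .$$
By Lemma 6 the same bound holds for $Pe^2$. Inserting it in Lemma 5 and using $s^{2-\theta}N\le s^\theta N^2$ gives (5). ■
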